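\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\TV}{\operatorname{\mathsf{TV}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}

\title{Deconvolving the Erd\H{o}s--R\'enyi graph: The sharp threshold for hiding a planted matching in an independent background}
\author{Claude}
\date{Autonomous unpublished manuscript}

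\begin{document}
\maketitle

\begin{abstract}
Wee and Mao identified $q=\Theta(n^{-1/2})$ as the critical regime for distinguishing $G(n,q)$ from an Erd\H{o}s--R\'enyi graph with a planted matching and the same average edge density. We determine how far this threshold falls when the background graph may be arbitrary, provided that it is independent of the matching. For a monomer-dimer matching $M$ covering a fixed asymptotic fraction $c\in(0,1]$ of the vertices, the threshold is sharp and equals $\kappa(c)(\log n)/n$. The constant is explicit, and $\kappa(c)=c^2$ for $c\ge 0.2178\ldots$. Below the threshold, one efficient test detects $M$ in every background. Above it, we construct a random graph $B$, independent of $M$, such that $B\cup M$ is within $o(1)$ of $G(n,q)$ in total variation. In particular, for even $n$ and $q\ge(1+\varepsilon)(\log n)/n$, the graph $G(n,q)$ is asymptotically the union of a uniform perfect matching and an independent graph. The construction approximately inverts the planting operation by a signed mixture of Poisson multigraphs. A decomposition into clusters shows that the negative part of this mixture vanishes.
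\end{abstract}

\tableofcontents

\section{Introduction}

A planted model has two ingredients, a hidden structure and a background to which it is added. The background is usually an Erd\H{o}s--R\'enyi graph of known density. For a structure as sparse as a matching, the detection threshold is very sensitive to this choice. This paper asks what can be detected with no knowledge of the background.

\subsection{Planted matching in an unknown background}

Let $M$ be a random matching with about $cn/2$ edges. We wish to distinguish $G(n,q)$ from $B\cup M$, where $B$ is independent of $M$. Wee and Mao \cite{WM} analyze two backgrounds, for monomer-dimer matchings with $c$ below an absolute constant and, through results of Janson \cite{Jan}, for perfect matchings. If $B\sim G(n,q)$, the edge count is optimal and the critical regime is $q=\Theta(1)$. If the density of $B$ is lowered by about $c/n$, so that the expected edge counts agree, then the signed wedge count is optimal and the critical regime is $q=\Theta(n^{-1/2})$.

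Thus one small adjustment of the background moves the threshold by a polynomial factor. One could next adjust the background to neutralize the wedge count, then the best remaining statistic, and so on. For perfect matchings this process cannot pass $q=(\log n)/n$, below which $G(n,q)$ has isolated vertices. It is not clear that it can get anywhere near that point. The background does not see $M$, so it cannot make room for the planted edges where they occur.

We show that for every fixed $c\in(0,1]$ the process ends at
\[
q=\big(\kappa(c)+o(1)\big)\frac{\log n}{n},
\]
with $\kappa(c)$ given in \eqref{eq:kappa}. There are three results.
\begin{itemize}
\item If $nq\le(\kappa(c)-\varepsilon)\log n$, one efficient test succeeds uniformly over all backgrounds. For $c<1$ this is not explained by the absence of large matchings, which $G(n,q)$ contains already when $nq$ is a large constant.
\item If $nq\ge(\kappa(c)+\varepsilon)\log n$, there is an independent background against which no test asymptotically beats random guessing. Since $\kappa(1)=1$, a perfect matching can be hidden, to leading order in $q$, as soon as the null graph contains one.
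\item If $nq\ge(c+\varepsilon)\log^2n$, a very simple background suffices. Lower the probability of the edge $ij$ by about $c\,\xi_i\xi_j/n$ in place of $c/n$, where the $\xi_i$ are independent standard exponential variables.
\end{itemize}

\subsection{Signed Poisson mixtures}

In a Poisson multigraph, planting is convolution with the law of $M$, so hiding is a deconvolution problem. The exponential weights above solve it approximately, which we prove by a second moment computation. However, when $nq$ is of order $\log n$, this solution assigns negative intensities to many pairs of vertices. It is then only a signed measure.

The weights are latent, and a mixture of signed measures can be positive. We show that the negative intensities are confined to small clusters. After the weights in these clusters are integrated out, the remaining negative mass is $o(1)$. The positive part of the mixture is the required background.

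\subsection{Related work}

\paragraph{Detection of planted matchings}
The closest works are \cite{WM,Jan} and the paper of Addario-Berry, Angel, Lugosi, R\'acz and Schramm \cite{ABALRS}, which proves the threshold $n^{-1/2}$ for perfect matchings and spanning trees. Villani and Yang \cite{VY} study hypergraphs. Perkins \cite{Per} considers a related problem in which only occupancy counts are observed. The background is homogeneous in all these works. Our impossibility result concerns a larger class of alternatives, and so does not conflict with their positive results.

\paragraph{Decompositions of random graphs}
For $d\to\infty$ and $d=o(n^{1/3})$, a random $d$-regular graph is asymptotically the edge-disjoint union of a random perfect matching and a random $(d-1)$-regular graph. See Isaev, McKay, Southwell and Zhukovskii \cite[Theorem 1.3]{IMSZ}, who use estimates of Gao \cite{Gao}, and also \cite{HLMPW}. That result rests on concentration of the number of perfect matchings, which fails in sparse Erd\H{o}s--R\'enyi graphs. In one dimension, Raikov's theorem \cite{Rai} says that the only exact convolution factors of a Poisson law are shifted Poisson laws, so our Poisson factorization has to be approximate.

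\paragraph{Techniques}
We use the second moment method for mixtures \cite{IS}, the Gaussian (Hermite) representation of the monomer-dimer partition function \cite{HL}, and an energy--entropy comparison of Peierls type. The alternating weights in our test have the same form as those of the Good--Toulmin estimator \cite{GT}. For perfect matchings, the integrand in \eqref{eq:knuth} is, up to scaling and a cutoff, the one used by Knuth \cite{Knu} and Pittel \cite{Pit} for the probability that a matching is stable. We integrate it over a larger box, on which it changes sign.

\subsection{Notation}

Asymptotics are as $n\to\infty$, with $c$ and $\varepsilon$ fixed. The constant $C$ may depend on fixed parameters and may change from line to line. We write $\TV$ for the total variation distance between laws or random graphs. For signed measures, $*$ denotes convolution and $\|\cdot\|_1$ the total variation norm. The exponential law of rate $b$ is $\mathrm{Exp}(b)$, and $\ii=\sqrt{-1}$.

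\section{Main results for hiding a planted matching}

\subsection{Problem formulation}

We use the same random matching as \cite{WM}, with no restriction on the constant in the dimer density.

\begin{definition}[Random matching]
Fix $\zeta\ge0$. If $\zeta>0$, let $\mu$ be the law on matchings of the complete graph on $[n]$ with $\mu(M)\propto(\zeta n)^{-|M|}$. If $\zeta=0$, let $n$ be even and let $\mu$ be uniform on perfect matchings.
\end{definition}

For $M\sim\mu$, the probability that a given vertex is matched satisfies
\[
c_n:=\frac{2\EE|M|}{n}\longrightarrow c:=1-\frac12\Big(\sqrt{\zeta^2+4\zeta}-\zeta\Big);
\]
see \cite{ACM} or \cite[Lemma 2.4]{WM}. Equivalently, $(1-c)^2=\zeta c$. Every $c\in(0,1]$ arises in this way.

\begin{problem}[Detection in an unknown background]
Given a graph $A$ on $[n]$, test $H_0:A\sim G(n,q)$ against $H_1:A=B\cup M$, where $M\sim\mu$ and $B$ is an unknown graph. The risk of a possibly randomized test $\varphi$ is
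\[
R(\varphi)=\PP_{A\sim G(n,q)}[\varphi(A)=1]+\max_B\ \PP_{M\sim\mu}[\varphi(B\cup M)=0].
\]
\end{problem}

Allowing $B$ to be random and independent of $M$ does not change the risk. Let $y_*=3.591\ldots$ be the solution of $y\log y=1+y$, and define
\begin{equation}\label{eq:kappa}
z=\frac{1-c}{c},\qquad
\frac1{\kappa(c)}=
\begin{cases}
(1+z)^2,& z\le y_*,\\
1+z+y_*z\log z,& z> y_*.
\end{cases}
\end{equation}
Thus $\kappa(c)=c^2$ for $c\ge1/(1+y_*)=0.2178\ldots$. The function $(1+y)/\log y$ decreases on $(1,y_*]$, increases afterwards, and has minimum value $y_*$. It follows that $\kappa(c)\ge c^2$ for all $c$.

\subsection{Detection and the alternating degree count}

Let $D_i$ be the degrees of $A$. For $c<1$, our test uses a truncated version of $\sum_i(-z)^{D_i}$. When $c=1/2$, this compares the numbers of vertices of even and odd degree. When $c=1$, it reduces to the number of isolated vertices.

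\begin{theorem}\label{thm:detect}
Fix $\zeta\ge0$ and $0<\varepsilon<\kappa(c)$. If $nq\le(\kappa(c)-\varepsilon)\log n$, then there are randomized polynomial-time tests $\varphi_n$ with $R(\varphi_n)\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:test}. Our main result is the matching lower bound.

\begin{theorem}\label{thm:hide}
Fix $\zeta\ge0$ and $\varepsilon>0$. If $nq\ge(\kappa(c)+\varepsilon)\log n$, then there is a random graph $B$, independent of $M\sim\mu$, such that
\[
\TV\big(B\cup M,\ G(n,q)\big)\longrightarrow0.
\]
Consequently, $\inf_\varphi R(\varphi)\to1$.
\end{theorem}

\subsection{An explicit background}

At the cost of one logarithmic factor, the edges of the background can be conditionally independent given vertex weights.

\begin{theorem}\label{thm:explicit}
Fix $\zeta\ge0$ and $\varepsilon>0$. Suppose that $q<1$ and $nq\ge(c+\varepsilon)\log^2n$. Let $\xi_1,\dots,\xi_n$ be independent $\mathrm{Exp}(1)$ variables. Given these, let $B$ have independent edges with probabilities
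\[
p_{ij}=\max\big\{0,\ 1-(1-q)e^{c\,\xi_i\xi_j/n}\big\}.
\]
If $M\sim\mu$ is independent of $B$, then $\TV(B\cup M,G(n,q))\to0$.
\end{theorem}

For comparison, the equal average density model of \cite{WM} has $p=1-(1-q)/(1-\frac{c_n}{n-1})$, which corresponds to taking $\xi_i\equiv1$.

\subsection{Planted perfect matching}

The case $\zeta=0$ is a statement about the structure of $G(n,q)$. To leading order in $q$, it strengthens the theorem of Erd\H{o}s and R\'enyi \cite{ER} on the existence of a perfect matching.

\begin{corollary}
Fix $\varepsilon>0$. Let $n$ be even and $q\ge(1+\varepsilon)(\log n)/n$. There is a coupling of $A\sim G(n,q)$, a uniform perfect matching $M$, and a graph $B$ independent of $M$, under which $A=B\cup M$ with probability $1-o(1)$.
\end{corollary}

\section{Signed Poisson mixtures for planted matchings}\label{sec:signed}

We work with multigraphs $N$ on $[n]$, with loops allowed, and write $N_e$ for the multiplicity of $e$. Products over edges respect multiplicity. Given $d>0$, put $\lambda_e=d/n$ for an edge with distinct ends and $\lambda_e=d/(2n)$ for a loop. Let
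\[
\pi(N)=\prod_e\frac{\lambda_e^{N_e}}{N_e!},\qquad \Pi=e^{-nd/2}\pi .
\]
Under $\Pi$ the multiplicities are independent Poisson variables. \emph{Simplifying}, that is, deleting loops and merging parallel edges, turns $\Pi$ into $G(n,1-e^{-d/n})$ and turns sums into unions.

For a real symmetric matrix $X$, define
\[
L_X(N)=\exp\Big(-\frac1{2n}\sum_{i,j}X_{ij}\Big)\prod_{ij\in N}\Big(1+\frac{X_{ij}}d\Big),\qquad \Pi_X=L_X\,\Pi .
\]
This is the Poisson formula with intensities $\lambda_{ij}(1+X_{ij}/d)$. It defines a finite signed measure even if some intensities are negative. The Poisson generating function gives
\begin{equation}\label{eq:inner}
\EE_\Pi L_X=1,\qquad \EE_\Pi[L_XL_Y]=\exp\Big(\frac{\operatorname{tr}XY}{2nd}\Big).
\end{equation}

\subsection{The construction}

Put
\[
a=\sqrt c,\qquad h=\sqrt\zeta,\qquad b=1/a,\qquad\text{so that}\qquad b=a+h,\quad z=h/a,\quad b^2=1+z.
\]
For a constant $d_*>c^2$, set
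\begin{equation}\label{eq:params}
d=d_*\log n,\qquad K=b^3d,\qquad T=(\log d)^2,\qquad \rho=d^{-30}.
\end{equation}
Note that $e^{-\eta T}=o(\rho)$ for every fixed $\eta>0$.

The vertex weights $x_i$ will lie in $[0,K]$, and only a few may exceed $T$. To impose this, let
\[
p_0=(1-\rho)\one_{[0,T]},\qquad p_1=\rho\one_{[0,T]}+\one_{(T,K]},\qquad
\chi(x)=\sum_{\substack{S\subset[n]\\|S|\le2\rho n}}\ \prod_{i\in S}p_1(x_i)\prod_{i\notin S}p_0(x_i).
\]
If $x\in[0,K]^n$ has exactly $j$ coordinates above $T$, then $\chi(x)=\PP[j+\mathrm{Bin}(n-j,\rho)\le2\rho n]$. Hence
\begin{equation}\label{eq:chi}
\chi(x)=0\ \text{ if }j>2\rho n,\qquad 0\le1-\chi(x)\le2^j(1+\rho)^n4^{-\rho n}\le2^je^{-\rho n/3}.
\end{equation}
Write $\Sigma(x)=\sum_ix_i$. For $\iota\in\{0,1\}$, define the signed measure
\[
\Xi_\iota=\int\chi(x)\,b^ne^{-b\Sigma(x)}\,e^{-\iota(\Sigma(x)-na)^2/(2n)}\ \Pi_{-xx^\top}\ud x ,
\]
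and let $\overline\Xi_\iota$ be its total mass. If the $x_i$ are independent $\mathrm{Exp}(b)$ variables, then $bK=d/c^2$ and \eqref{eq:chi} give
\begin{equation}\label{eq:Echi}
\EE[1-\chi(x)]\le ne^{-d/c^2}+(1+e^{-T})^ne^{-\rho n/3}=o(1).
\end{equation}
By the central limit theorem, $\overline\Xi_\iota\to(1+\iota c)^{-1/2}$. The Gaussian factor in $\Xi_1$ cancels the interaction between nonadjacent vertices. Indeed, with $\mathsf C_n=b^ne^{-n(a^2+d)/2}$,
\begin{equation}\label{eq:knuth}
\Xi_1(N)=\mathsf C_n\,\pi(N)\int\chi(x)\,e^{-h\Sigma(x)}\prod_{ij\in N}\Big(1-\frac{x_ix_j}d\Big)\ud x .
\end{equation}

The next two propositions are proved in Appendices~\ref{app:second} and~\ref{app:positive}.

\begin{proposition}[Deconvolution]\label{prop:deconv}
If $d_*>c^2$, then $\|\Xi_\iota*\mu-\overline\Xi_\iota\,\Pi\|_1\to0$ for $\iota\in\{0,1\}$.
\end{proposition}

\begin{proposition}[Positivity]\label{prop:positive}
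If $d_*>\kappa(c)$, then the negative part of $\Xi_1$ has mass $o(1)$.
\end{proposition}

\subsection{From signed measures to backgrounds}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Take $d_*=\kappa(c)+\varepsilon$. Sample $N$ from the normalized positive part of $\Xi_1$, independently of $M$. By the two propositions, the law of $N+M$ is within $o(1)$ of $\Pi$. Simplifying proves the theorem at density $1-e^{-d/n}\le q$. Adding an independent Erd\H{o}s--R\'enyi graph to the background raises the density to $q$ and does not increase the distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Since $b^6c^4=c$, we may choose $d_*>c^2$ with $b^6d_*^2<c+\varepsilon$. Then $d_1:=-n\log(1-q)\ge nq\ge K^2\ge d$. Convolve both measures in Proposition~\ref{prop:deconv}, for $\iota=0$, with the Poisson multigraph of parameter $d_1-d$. For $x\in[0,K]^n$, this turns $\Pi_{-xx^\top}$ into a probability measure with intensities $(d_1-x_ix_j)/n\ge0$ for $i\ne j$. Its simplification has edge probabilities $1-(1-q)e^{x_ix_j/n}$. By \eqref{eq:Echi}, the mixing measure is within $o(1)$ of the law of $(\sqrt c\,\xi_i)_{i\le n}$.
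\end{proof}

\section{First few cancellations}

This section explains the construction informally and is not used in the proofs.

Consider the background of Theorem~\ref{thm:explicit} with $q=o(1)$. The matching adds about $cn/2$ edges, and the weights remove the same number because $\EE\xi_1\xi_2=1$. Since a matching contains no wedges, it shifts the mean of the signed wedge count by about $-c^2n/2$. This is the signal used in \cite{WM}. The weights shift that mean by about
\[
\frac{n^3}{2}\cdot\frac{c^2}{n^2}\Cov(\xi_1\xi_2,\xi_2\xi_3)=\frac{c^2n}{2},
\]
so the signal disappears. All stars cancel in the same way. Formally, the degree of a vertex is a Poisson variable of mean $d-c\xi$ plus an independent Bernoulli variable of mean $c$. Its generating function at $1+u$ is
\[
\EE e^{(d-c\xi)u}\cdot(1+cu)=e^{du}.
\]
Proposition~\ref{prop:deconv} says that the same weights cancel every other statistic as well.

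This identity also shows the obstruction. The Bernoulli factor vanishes at $1+u=-z$, whatever the background is, while the Poisson generating function there equals $e^{-d/c}$. Under the null, $\sum_i(-z)^{D_i}$ has mean about $ne^{-d/c}$ and variance about $ne^{d(z^2-1)}$. The squared signal-to-noise ratio is therefore $ne^{-d/c^2}$. When $z>y_*$, the variance comes from degrees so large that they can be discarded without changing the mean. This gives the second case of \eqref{eq:kappa}.

\section{Concluding remarks and future directions}

Between $\kappa(c)(\log n)/n$ and $n^{-1/2}$, detection of a planted matching depends on assumptions about the background beyond its independence from the matching. Several questions remain. We have not determined the critical window. In particular, we do not know whether $nq=\log n+\omega(1)$ suffices to hide a perfect matching. We also do not know whether the background of Theorem~\ref{thm:hide} can be sampled efficiently, as that of Theorem~\ref{thm:explicit} can. Finally, one can ask whether Hamilton cycles and triangle factors can be hidden in independent backgrounds down to their existence thresholds.

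\appendix

\section{Analysis of the alternating degree count}\label{app:test}

This section proves Theorem~\ref{thm:detect}. The test may first add an independent Erd\H{o}s--R\'enyi graph to $A$, since under the alternative this only changes the background. We may therefore assume that $d:=nq=(\kappa(c)-\varepsilon)\log n$.

If $c=1$, return $0$ exactly when $A$ has an isolated vertex. This happens with high probability under the null and never under the alternative.

Now let $c<1$ and put $z_n=(1-c_n)/c_n$, so that $z_n\to z>0$. Fix $y>y_*$ close to $y_*$, and let $k$ be the smallest odd integer with $k\ge yz_nd$. Define
\[
f(j)=(-z_n)^j\one\{j\le k\},\qquad \bar f(j)=z_n^{2j}\one\{j\le k+1\},\qquad \nu=ne^{-d(1+z_n)}.
\]
For all $j\ge0$,
\begin{equation}\label{eq:f}
(1-c_n)f(j)+c_nf(j+1)\le0,\qquad (f(j+1)-f(j))^2\le C\min\{\bar f(j),\bar f(j+1)\}.
\end{equation}
The first expression is zero except at $j=k$, where it is negative because $k$ is odd. For a small constant $\delta>0$, the test returns $0$ exactly when
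\begin{equation}\label{eq:test}
\max_iD_i\le\sqrt n,\qquad \sum_i\bar f(D_i)\le\nu^2n^{-\delta},\qquad \sum_if(D_i)\ge\nu/2 .
\end{equation}

\subsection{The null distribution}

We have $\EE(-z_n)^{D_1}=(1-q(1+z_n))^{n-1}=(1+o(1))\nu/n$. Since $y(\log y-1)>1$,
\[
\EE\big[z_n^{D_1};D_1>k\big]\le y^{-k}\,\EE(yz_n)^{D_1}\le Ce^{-d-dz_ny(\log y-1)}=o(\nu/n).
\]
Thus $\EE\sum_if(D_i)=(1+o(1))\nu$.

Let $w=\min\{1,y_*/z\}$, and let $X$ be $\mathrm{Bin}(n-1,q)$ or $\mathrm{Bin}(n-2,q)$. Then $\EE\bar f(X)\le w^{-k-1}\EE(wz_n^2)^X$, so
\[
\frac{n\,\EE\bar f(X)}{\nu^2}\le\frac1n\exp\Big(d\big[1+2z+wz^2+yz\log(1/w)+o(1)\big]\Big).
\]
At $y=y_*$ the bracket is $1/\kappa(c)+o(1)$, in both cases of \eqref{eq:kappa}. We can therefore fix $y>y_*$ and $\delta>0$ so that the right side is at most $n^{-2\delta}$.

Conditioning on the edge $12$ gives $\Cov(f(D_1),f(D_2))=q(1-q)(\EE[f(X+1)-f(X)])^2$ with $X\sim\mathrm{Bin}(n-2,q)$. By \eqref{eq:f},
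\[
\Var\sum_if(D_i)\le C(1+d)\nu^2n^{-2\delta}=o(\nu^2).
\]
The Chernoff, Markov and Chebyshev inequalities now show that the three conditions in \eqref{eq:test} hold with high probability.

\subsection{The planted distribution}

Fix a graph $B$ with degrees $B_i$, and put $\Delta_i=f(B_i+1)-f(B_i)$. We may assume that \eqref{eq:test} holds for at least one matching. Since $D_i\in\{B_i,B_i+1\}$, this and \eqref{eq:f} give $\max_i B_i\le\sqrt n$ and $|\Delta|^2:=\sum_i\Delta_i^2\le C\nu^2n^{-\delta}$.

Let $I_i$ indicate that $i$ is matched, and let $I_i'$ indicate that it is matched along an edge of $B$. Then
\[
\sum_if(D_i)=\sum_i\big(f(B_i)+c_n\Delta_i\big)+\sum_i\Delta_i(I_i-c_n)-\sum_i\Delta_iI_i'.
\]
The first sum is nonpositive by \eqref{eq:f}. The third has expected absolute value at most $2|\Delta|$, because $\EE I_i'\le B_i/(n-1)\le2/\sqrt n$.

For the second sum, exchangeability shows that the covariance matrix of $(I_i)$ has eigenvalues $\frac12\Var(I_1-I_2)$ and $4\Var|M|/n$. The generating polynomial of $|M|$ has only real roots \cite{HL}. Hence $|M|$ is distributed as a sum of independent Bernoulli variables, and $\Var|M|\le\EE|M|\le n/2$. The second sum thus has variance at most $2|\Delta|^2$.

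It follows that \eqref{eq:test} has probability at most $C|\Delta|/\nu\le Cn^{-\delta/2}$, uniformly in $B$. \qed

\section{Analysis of the signed likelihood ratio}\label{app:second}

This section proves Proposition~\ref{prop:deconv}. The parameters are those of \eqref{eq:params}, with $d_*>c^2$. For fixed $n$, the function $L_X(N)$ is entire in $X$, and locally uniformly in $X$ it grows at most exponentially in the number of edges of $N$. This justifies the exchanges of derivatives, integrals and $\EE_\Pi$ below.

\subsection{Gaussian representation}

Let $\delta_e$ and $\delta_\emptyset$ be the point masses at a single edge $e=ij$, $i\neq j$, and at the empty graph. Let $\partial_e$ be the derivative in the coordinate $X_{ij}=X_{ji}$. Differentiating the Poisson formula gives $\Pi_X*(\delta_e-\delta_\emptyset)=n\,\partial_e\Pi_X$. Writing $\delta_e=\delta_\emptyset+(\delta_e-\delta_\emptyset)$ for each $e\in M$, we obtain
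\[
\Pi_X*\mu=\sum_{M'\text{ matching}}\PP[M'\subset M]\ n^{|M'|}\Big(\prod_{e\in M'}\partial_e\Big)\Pi_X .
\]
Let $t\sim\cN(h,1/n)$. The moment $Z_m=\EE t^m$ equals $\sum_{M'}h^{m-2|M'|}n^{-|M'|}$, summed over matchings on $m$ points. Hence $n^{|M'|}\PP[M'\subset M]=Z_{n-2|M'|}/Z_n$, also when $h=0$. Consequently
\begin{equation}\label{eq:conv}
\frac{\mathrm d(\Pi_X*\mu)}{\mathrm d\Pi}=\frac1{Z_n}\,\EE_t\Big[\prod_{i=1}^n(t+\partial_{y_i})\,L_{X+yy^\top}\Big]_{y=0}.
\end{equation}

The bracket is a polynomial $P(t)$ satisfying $P(-t)=(-1)^nP(t)$. For any such polynomial, folding the integral onto $t>0$ and substituting $t=b+v_1$ gives
\[
\EE P(t)=e^{-na^2/2}\,\EE\big[\omega(v_1)e^{-nav_1}P(b+v_1)\big],\qquad v_1\sim\cN(0,1/n),
\]
where $\omega(v_1)=(1+(-1)^ne^{-2nh(b+v_1)})\one\{v_1>-b\}\in[0,2]$. In particular, $Z_n=b^ne^{-na^2/2}\widetilde Z_n$ with $\widetilde Z_n=\EE[\omega(v_1)e^{-nav_1}(1+av_1)^n]$. By Fatou's lemma, $\liminf\widetilde Z_n>0$.

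From now on, for $v\in\mathbb R^2$ with $v_1>-b$, write $t=b+v_1$ and $r=b+\ii v_2$. Define
\[
F_v=e^{-nav_1}\int\chi(x)e^{-r\Sigma(x)}\Big[\prod_{i=1}^n(t+\partial_{y_i})\,L_{yy^\top-xx^\top}\Big]_{y=0}\ud x .
\]
Let $v_2\sim\cN(0,\iota/n)$ be independent of $v_1$. The Gaussian factor in $\Xi_\iota$ is $\EE e^{-\ii v_2(\Sigma(x)-na)}$. By \eqref{eq:conv}, the density of $\Xi_\iota*\mu$ with respect to $\Pi$ is therefore $\widetilde Z_n^{-1}\EE_v[\omega(v_1)e^{\ii nav_2}F_v]$. With $\|\cdot\|_2$ the norm of $L^2(\Pi)$, this gives
\begin{equation}\label{eq:reduce}
\|\Xi_\iota*\mu-\overline\Xi_\iota\Pi\|_1\le C\,\EE_v\big[\|F_v-\EE_\Pi F_v\|_2\,;\ v_1>-b\big].
\end{equation}
Moreover, $\EE_\Pi F_v=e^{-nav_1}t^n\int\chi(x)e^{-r\Sigma(x)}\ud x$. By \eqref{eq:Echi},
\begin{equation}\label{eq:mean}
|\EE_\Pi F_v|^2=e^{-a^2n|v|^2}+o(1)\qquad\text{when $\sqrt n\,v$ is bounded.}
\end{equation}

\subsection{Reduction to a four-dimensional integral}

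For $X=yy^\top-xx^\top$ and $X'=y'y'^\top-x'x'^\top$, equation \eqref{eq:inner} can be written as
\[
\EE_\Pi[L_XL_{X'}]=\EE_s\exp\big(s_1\,x\cdot x'+s_2\,y\cdot y'+\ii s_3\,x\cdot y'+\ii s_4\,x'\cdot y\big),\qquad s\sim\cN\Big(0,\frac{I_4}{nd}\Big).
\]
The exponential factorizes over the vertices. We shift $s$ by $\sigma(1,1,\ii,\ii)$, for a real $\sigma$ chosen below. The squares of the entries of this vector sum to zero, so the shift introduces only the factor $e^{-nd\sigma(s_1+s_2+\ii s_3+\ii s_4)}$. Taking the derivatives in $y$ and $y'$, we obtain $\|F_v\|_2^2\le\EE_s\Phi(v,s)$, where
\[
\Phi(v,s)=e^{-2nav_1-nd\sigma(s_1+s_2)}\,\Big|\iint\chi(x)\chi(x')\prod_{i=1}^nk(x_i,x_i')\ud x\ud x'\Big|
\]
and, for scalars $x,x'$,
\[
k(x,x')=e^{-rx-\bar rx'+(\sigma+s_1)xx'}\big[(t-\sigma x+\ii s_3x)(t-\sigma x'+\ii s_4x')+\sigma+s_2\big].
\]

To choose $\sigma$, put $E(x,x')=e^{-bx-bx'+\sigma xx'}$. For $0\le d\sigma\le5a^2/4$ we have $\sigma K\le5b/4$. Since $xx'\le K(x+x')/2$ on $[0,K]^2$, dominated convergence gives $\iint_{[0,K]^2}E\to a^2$, uniformly in this range. By the intermediate value theorem there is a $\sigma$ such that
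\begin{equation}\label{eq:sigma}
d\sigma=\iint_{[0,K]^2}E(x,x')\ud x\ud x'=a^2+o(1).
\end{equation}

Write $H=|v|^2+d|s|^2$. The error terms in the next two lemmas are uniform in $(v,s)$.

\begin{lemma}\label{lem:local}
If $H\le a^4/(16d)$, then $\Phi(v,s)\le(1+o(1))\exp\big(-a^2n|v|^2+o(n)H\big)$.
\end{lemma}

\begin{lemma}\label{lem:global}
For all $s$ and all $v$ with $v_1>-b$, we have $\Phi(v,s)\le\exp\big(o(n)(H+1/d)\big)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:deconv}]
The lemmas give
\[
\|F_v\|_2^2\le(1+o(1))e^{-a^2n|v|^2}\,\EE_se^{o(n)H}+\EE_s\big[e^{o(n)H};\ H>a^4/(16d)\big].
\]
Here $nd|s|^2$ is a $\chi^2$ variable with four degrees of freedom. Thus $\|F_v\|_2\le Ce^{n|v|^2/4}$ for large $n$. When $\sqrt n\,v$ is bounded, the right side of the display is $e^{-a^2n|v|^2}+o(1)$, so \eqref{eq:mean} gives $\|F_v-\EE_\Pi F_v\|_2\to0$. Now apply dominated convergence to \eqref{eq:reduce}, in the variable $\sqrt n\,v$.
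\end{proof}

\subsection{The central region}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
In this region $(\sigma+|s_1|)K\le3b/2$ for large $n$. As $b\ge1$, the kernel $k$ and its derivatives of order at most two in $(v,s)$ are bounded by $Ce^{-(x+x')/5}$ on $[0,K]^2$. Let $\psi(v,s)=\iint_{[0,K]^2}k$.

The region shrinks to the origin. By dominated convergence, $\psi\to1$ uniformly on it, and the derivatives of $\psi$ in $v$ converge to those of $t^2/|r|^2$ at $v=0$. Hence $\log|\psi|$ has a bounded Hessian, whose $v$-block is $-2a^2I_2+o(1)$.

We need the value and gradient at the origin more precisely. There $k=\partial_x\partial_{x'}E$. Since $\sigma K=b+o(1)$, on the sides $x=K$ and $x'=K$ we have
\[
E\le e^{-(1-o(1))bK}=e^{-(1-o(1))d/c^2}\le n^{-1-\Omega(1)}.
\]
Boundary terms from these sides are therefore $o(1/n)$. Integration by parts and \eqref{eq:sigma} give, at the origin,
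\begin{align*}
\psi&=\iint\partial_x\partial_{x'}E=1+o(1/n),&
\partial_{v_1}\psi&=-\iint(\partial_x+\partial_{x'})E=2a+o(1/n),\\
\partial_{s_1}\psi&=\iint xx'\,\partial_x\partial_{x'}E=d\sigma+o(1/n),&
\partial_{s_2}\psi&=\iint E=d\sigma .
\end{align*}
The derivatives in $v_2,s_3,s_4$ are purely imaginary while $\psi$ is real, so they do not contribute to the gradient of $\log|\psi|$. As $|v||s|+|s|^2=o(H)$, Taylor's theorem yields
\[
\log|\psi(v,s)|=2av_1+d\sigma(s_1+s_2)-a^2|v|^2+o(H)+o(1/n).
\]

It remains to account for $\chi$. Split $[0,K]^2$ into four rectangles along $x=T$ and $x'=T$. The integral of $k$ over each rectangle other than $[0,T]^2$ is $O(e^{-T/5})$. The function $\chi(x)\chi(x')$ is constant on each $n$-fold product of rectangles. By \eqref{eq:chi}, it differs from $1$ by at most $2^{1+j+j'}e^{-\rho n/3}$, where $j$ and $j'$ count the coordinates of $x$ and $x'$ above $T$. Summing over these products,
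\[
\Big|\iint\chi(x)\chi(x')\prod_ik(x_i,x_i')\ud x\ud x'-\psi^n\Big|\le2e^{-\rho n/3}\big(|\psi|+Ce^{-T/5}\big)^n=o(|\psi|^n).\qedhere
\]
\end{proof}

\subsection{The global bound}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
For complex $w_1,w_2,w_3$ and $w=|w_1|+|w_2|+|w_3|$, we claim that
\begin{equation}\label{eq:elem}
\log|(t+w_1)(t+w_2)+w_3|\le2\log b+2av_1+\operatorname{Re}(aw_1+aw_2+a^2w_3)+C(|v_1|w+w^2).
\end{equation}
Put $\tau=be^{av_1}$, so that $\tau\ge\max\{t,1/e\}$. If $|v_1|\le b/2$ and $w\le1/20$, then \eqref{eq:elem} follows from Taylor's theorem, $t\le\tau$ and $|1/t-a|\le C|v_1|$. Otherwise, the left side is at most $2\log\tau+Cw$, and $w\le C(|v_1|w+w^2)$. This proves the claim.

Let $\bar s=|s|+\sigma$. By \eqref{eq:elem},
\[
|k(x,x')|\le e^{2av_1}\,b^2e^{-b(x+x')}\exp\big(\ell(x,x')+C|v|\bar s(1+x+x')+C\bar s^2(1+x+x')^2\big),
\]
where $\ell(x,x')=(\sigma+s_1)xx'-a\sigma(x+x')+a^2(\sigma+s_2)$. Put $\ell^\circ=\ell\,\one_{[0,T]^2}$. On the support of $\chi(x)\chi(x')$, all but $4\rho n$ of the pairs $(x_i,x_i')$ lie in $[0,T]^2$, and all lie in $[0,K]^2$. Since $\rho K^2=o(1)$, the arguments of the last exponential sum over $i$ to at most
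\[
\sum_i\ell^\circ(x_i,x_i')+n\big(o(\bar s)+CT|v|\bar s+CT^2\bar s^2\big).
\]
For independent $\mathrm{Exp}(b)$ arguments, $\EE\ell^\circ=a^2(s_1+s_2)+o(\bar s)$ and $|\ell^\circ|\le CT^2\bar s$. Hoeffding's lemma and \eqref{eq:sigma} now give
\[
\frac1n\log\Phi(v,s)\le o(\bar s)+CT|v|\bar s+CT^4\bar s^2=o\big(|v|^2+d\bar s^2+1/d\big),
\]
where we used $T^4=o(d)$. Finally, $d\bar s^2\le2d|s|^2+C/d$.
\end{proof}

\section{Proof of positivity}\label{app:positive}

This section proves Proposition~\ref{prop:positive}. Write $\kappa=\kappa(c)$, and fix constants with $1/d_*<\gamma<\gamma'<1/\kappa$. Then $e^{-\gamma d}=n^{-1-\Omega(1)}$.

\subsection{Decomposition into clusters}

Expanding $\chi$ in \eqref{eq:knuth} gives $\Xi_1(N)=\mathsf C_n\sum_{|S|\le2\rho n}\int W(N,S,x)\ud x$, where
\[
W(N,S,x)=\pi(N)\prod_{i=1}^ne^{-hx_i}p_{\one\{i\in S\}}(x_i)\prod_{ij\in N}\Big(1-\frac{x_ix_j}d\Big).
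\]
Call the vertices of $S$ \emph{special} and the others \emph{ordinary}. Let $U$ be the set of ordinary vertices with no special neighbor. A \emph{cluster} is a connected component of the multigraph induced on $[n]\setminus U$, together with the types of its vertices and its edges to $U$. Every cluster contains a special vertex, and special vertices have no edges to $U$.

Integrating out the weights outside $U$ gives
\[
\overline W(N,S,x_U)=W_U\prod_{V\text{ cluster}}W_V .
\]
Here $W_U$ collects the factors belonging to vertices and edges inside $U$. It is nonnegative, because $x_U\in[0,T]^U$ and $T^2<d$. The number $W_V$ is the integral over $x_V$ of the factors belonging to the vertices of $V$ and the edges meeting $V$, including the corresponding factors of $\pi$.

We call $(N,S,x_U)$ a \emph{configuration}, and measure sets of configurations by $|\overline W|$. Let $\cZ$ be the total mass, so that $\mathsf C_n\cZ\ge\overline\Xi_1=\Theta(1)$. It suffices to prove that
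\begin{equation}\label{eq:goal}
\text{the configurations with $W_V<0$ for some cluster $V$ have mass $o(\cZ)$.}
\end{equation}
Indeed, this gives $\overline\Xi_1=(1-o(1))\mathsf C_n\cZ$, so the negative part of $\Xi_1$ has mass $o(\mathsf C_n\cZ)=o(1)$.

Call $(U,x_U)$ \emph{regular} if
\[
|U|\ge(1-d^{-10})n\qquad\text{and}\qquad\sup_{y\ge0}\Big|\frac1n\#\{l\in U:x_l>y\}-e^{-by}\Big|\le\frac2d .
\]
Integrating over $y\in[0,T]$ then shows that $\bar x:=n^{-1}\sum_{l\in U}x_l=a+o(1)$.

\begin{lemma}\label{lem:regular}
The configurations in which $(U,x_U)$ is not regular have mass $o(\cZ)$.
\end{lemma}

\begin{proof}
Let $P_x$ be the Poisson law with intensities $\lambda_{ij}|1-x_ix_j/d|$. Only pairs meeting $S$ can have $x_ix_j>d$, so
\[
\frac1{2n}\sum_{i,j}|d-x_ix_j|\le\frac{nd}2-\frac{\Sigma(x)^2}{2n}+4\rho nK^2.
\]
Using $a\Sigma-na^2/2-\Sigma^2/(2n)\le0$, we get
\[
\mathsf C_n|W(N,S,x)|\le e^{4\rho nK^2}\,P_x(N)\prod_ibe^{-bx_i}p_{\one\{i\in S\}}(x_i).
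\]
Without its first factor, the right side is a subprobability measure whose $x$-marginal is dominated by $\mathrm{Exp}(b)^{\otimes n}$. Given $(S,x)$, the number of edges meeting $S$ is Poisson with mean at most $2\rho nK^2$. It exceeds $d^{-10}n/2$ with probability at most $e^{-d^{-10}n/3}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the empirical distribution function of $x$ is within $1/d$ of that of $\mathrm{Exp}(b)$, except with probability at most $2e^{-2n/d^2}$. Outside these two events $(U,x_U)$ is regular. Since $\rho K^2=O(d^{-28})$, both probabilities remain $o(1)$ after multiplication by $e^{4\rho nK^2}$.
\end{proof}

In the next four lemmas that involve it, a regular pair $(U,x_U)$ is fixed, and all estimates are uniform over such pairs.

\subsection{Attachments and stars}

The \emph{attachment} of an ordinary vertex of a cluster is the multiset $\alpha$ of its neighbors in $U$. Put $\pi(\alpha)=\prod_{l\in U}(d/n)^{\alpha_l}/\alpha_l!$ and
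\[
f_\alpha(x)=p_0(x)e^{-hx}\prod_{l\in\alpha}\Big(1-\frac{xx_l}d\Big),\qquad
m(\alpha)=\frac{\int xf_\alpha}{\int f_\alpha},\qquad
\Lambda(\alpha)=h+\frac1d\sum_{l\in\alpha}x_l .
\]
The function $f_\alpha(x)e^{\Lambda(\alpha)x}$ is nonnegative and nonincreasing on $[0,\infty)$. Hence $0\le m(\alpha)\le\min\{T,1/\Lambda(\alpha)\}$. The total weight of all attachments is
\begin{equation}\label{eq:Y}
Y:=\sum_\alpha\pi(\alpha)\int f_\alpha=(1-\rho)e^{d|U|/n}\int_0^Te^{-(h+\bar x)x}\ud x=(a+o(1))e^d.
\end{equation}
A \emph{random attachment} takes the value $\alpha$ with probability $Y^{-1}\pi(\alpha)\int f_\alpha$.

\begin{lemma}\label{lem:attach}
For a random attachment, $\EE m(\alpha)\to a$, and $m(\alpha)\to a$ in probability. There is a constant $\eta_0>0$ such that $\PP[\Lambda(\alpha)<\eta_0]\le e^{-\gamma d}$.
\end{lemma}

\begin{proof}
Give $(\alpha,x)$ the joint density $\pi(\alpha)f_\alpha(x)/Y$. Then $x$ is $\mathrm{Exp}(h+\bar x)$ conditioned to be at most $T$, so $\EE m(\alpha)=\EE x\to a$. Given $x$, the multiplicities $\alpha_l$ are independent Poisson variables with means $(d-xx_l)/n$. Thus $\Lambda(\alpha)$ has conditional mean $b+o(1)$ and conditional variance at most $T^2/d$. On $[0,T]$ we have $f_\alpha(x)=(1-\rho)\exp(-(1+O(T^2/d))\Lambda(\alpha)x)$. It follows that $m(\alpha)\to1/b=a$ in probability.

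If $h>0$, take $\eta_0=h$. If $h=0$, then $b=\kappa=1$ and $\gamma<1$. For fixed $\theta>0$, Chernoff's bound and regularity give
\[
\PP[\Lambda(\alpha)<\eta_0]\le\exp\Big(\theta\eta_0d-\frac{d-T^2}n\sum_{l\in U}(1-e^{-\theta x_l})\Big)=\exp\Big(d\Big[\theta\eta_0-\frac\theta{1+\theta}+o(1)\Big]\Big).
\]
Choose $\theta$ large and then $\eta_0$ small.
\end{proof}

The constant $\kappa$ comes from the following elementary inequality.

\begin{lemma}\label{lem:exponent}
There is a constant $C_0$ such that every $u\in(0,1+z]$ admits a $\theta\ge1$ with
\[
\theta u\le C_0\qquad\text{and}\qquad 1+\theta uz-|1-u|^\theta\ge\gamma'.
\]
\end{lemma}

\begin{proof}
For $u\le2$, take $\theta=C_1/u$ with $C_1\ge2$ large. If $z>0$, the expression is at least $C_1z$. If $z=0$, then $u\le1$ and $\gamma'<1$, and the expression is at least $1-e^{-C_1}$.

For $u>2$, put $y=u-1\in(1,z]$, $y_0=\min\{z,y_*\}$ and $\theta=\log(zy_0)/\log y\ge1$. By the monotonicity noted after \eqref{eq:kappa}, the expression equals
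\[
1-zy_0+z\log(zy_0)\frac{1+y}{\log y}\ \ge\ 1-zy_0+z\log(zy_0)\frac{1+y_0}{\log y_0}=\frac1\kappa .
\]
If this $\theta$ exceeds $\theta_1=zy_0+1/\kappa$, use $\theta_1$ instead. Then $y^{\theta_1}\le zy_0$ and $\theta_1uz\ge\theta_1$, so the inequality still holds.
\end{proof}

A \emph{star} is a list $(\alpha_1,\dots,\alpha_\ell)$ of attachments. It describes $\ell$ ordinary vertices, each joined to the same special vertex. Given constants $\eta,L_0>0$, put
\[
g(x)=e^{-hx}\prod_{j=1}^\ell\Big(1-\frac{x\,m(\alpha_j)}d\Big),\qquad I=\int_0^Ke^{2\eta x}|g(x)|\ud x .
\]
The star is \emph{good} if $\ell\le L_0d$, $I\le1+1/\eta$, and $\Lambda(\alpha_j)\ge\eta_0$ for every $j$. A \emph{random star} consists of a Poisson number of independent random attachments, with mean $d'=de^{1/d^2}=d+o(1)$.

\begin{lemma}\label{lem:star}
The constants $\eta$ and $L_0$ can be chosen so that a random star satisfies $\EE I=O(1)$ and $\EE[I;\ \text{the star is not good}]\le d^3e^{-\gamma d}$.
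\end{lemma}

\begin{proof}
For $x\in(0,K]$, let $u=ax/d\in(0,1+z]$, and take $\theta$ from Lemma~\ref{lem:exponent}. The function $m\mapsto|1-ubm|^\theta$ and its local Lipschitz constant are at most $Ce^{C_0bm}$. We have $m(\alpha)\le1/\eta_0$ except with probability $e^{-\gamma d}$, and $m(\alpha)\le T=o(d)$ always. Lemma~\ref{lem:attach} therefore gives $\EE|1-ub\,m(\alpha)|^\theta=|1-u|^\theta+o(1)$, uniformly in $x$. Since $hx=duz$,
\[
\EE\big(e^{3\eta x}|g(x)|\big)^\theta
=\exp\Big(3\eta\theta x-d\theta uz+d'\big(\EE|1-ub\,m(\alpha)|^\theta-1\big)\Big)
\le e^{d(3\eta bC_0-\gamma'+o(1))}.
\]
Choose $\eta$ so that this is at most $e^{-\gamma d}$ for large $n$. Let $I'$ be the part of the integral $I$ where $e^{3\eta x}|g(x)|>1$. Then $I\le1/\eta+I'$, and $\EE I'\le Ke^{-\gamma d}$ because $\theta\ge1$. Thus $\EE I=O(1)$ and
\[
\EE[I;\ I>1+1/\eta]\le(1+1/\eta)Ke^{-\gamma d}.
\]

Adding one attachment to a star multiplies $I$ by at most $1+KT/d$. As $\ell$ is Poisson, this gives
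\[
\EE\big[I\cdot\#\{j:\Lambda(\alpha_j)<\eta_0\}\big]\le d'e^{-\gamma d}(1+KT/d)\,\EE I .
\]
Finally, $\EE|1-x\,m(\alpha)/d|\le C$ for $x\le K$. Hence $\EE[I;\ \ell>L_0d]\le e^{-L_0d}\,\EE[e^\ell I]\le e^{(C-L_0)d}$, and we choose $L_0\ge C+\gamma$.
\end{proof}

\subsection{Good clusters have positive weight}

A \emph{leaf} of a cluster is an ordinary vertex incident to exactly one edge inside the cluster. That edge goes to a special vertex. Removing the leaves produces a connected multigraph, the \emph{core}. The attachments of the leaves at a special vertex form its star.

A cluster is \emph{good} if its core is a tree with at most $d/\sqrt{\log d}$ vertices, every ordinary core vertex has $\Lambda\ge\eta_0$, and every special vertex has a good star. Otherwise it is \emph{bad}.

\begin{lemma}\label{lem:good}
For large $n$, every good cluster $V$ has $W_V>0$.
\end{lemma}

\begin{proof}
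Integrating out a leaf with attachment $\alpha$ and special neighbor $i$ gives $(1-x_im(\alpha)/d)\int f_\alpha$. Thus $W_V$ is a positive multiple of
\[
\int\prod_{i\in\text{core}}\phi_i(x_i)\prod_{ij\in\text{core}}\Big(1-\frac{x_ix_j}d\Big)\ud x,
\]
where $\phi_i=f_{\alpha_i}$ for ordinary $i$, and $\phi_i=p_1g_i/\rho$ for special $i$ with star function $g_i$.

Root the core and integrate from the bottom. We show by induction that the subtree at $i$ contributes $Z_i(1-xm_i/d)$, where $x$ is the weight of the parent, $Z_i>0$, and $|m_i|\le m_0$ for a constant $m_0$. With $G(x)=\prod_{j\text{ child of }i}(1-xm_j/d)$, we have
\[
Z_i=\int\phi_iG,\qquad Z_im_i=\int x\,\phi_iG .
\]
There are $o(d)$ children. For any fixed $m_0$ and large $n$, the induction hypothesis therefore gives $|G(x)|\le e^{\eta x}$ on $[0,K]$, and $G>0$ and $(\log G)'=o(1)$ on $[0,T]$.

If $i$ is ordinary, then $\phi_i(x)G(x)e^{\eta_0x/2}$ is nonnegative and nonincreasing. So $Z_i>0$ and $0\le m_i\le2/\eta_0$.

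If $i$ is special, then $g_iG>0$ on $[0,T]$, and $g_iG\ge c_1:=e^{-h-2L_0/\eta_0-1}$ on $[0,1]$. The bound on $I$ gives
\[
\int_0^Tx\,g_iG\le\frac{1+1/\eta}{\eta},\qquad
\frac1\rho\int_T^K(1+x)|g_iG|\le\frac{Ce^{-\eta T/2}}\rho=o(1).
\]
Hence $Z_i\ge c_1/2$, and $|m_i|$ is at most a constant that does not depend on $m_0$. Choosing $m_0$ larger than this constant and $2/\eta_0$ closes the induction. The whole integral equals $Z_{\mathrm{root}}>0$.
\end{proof}

\subsection{Dropping bad clusters}

Let $\beta_k=\beta_k(U,x_U)$ be the sum of $|W_V|$ over all bad clusters on a given set of $k$ labeled vertices disjoint from $U$.

\begin{lemma}\label{lem:bad}
We have
\[
\sum_{k\le d^{-10}n}e^{k/d^2}\,\frac{n^k}{k!}\,\frac{\beta_k}{Y^k}=O(d^{-12}).
\]
\end{lemma}

\begin{proof}
Consider a core with $v$ vertices, of which $s\ge1$ are special, and with $v-1+j$ edges. For each ordinary core vertex, mark one edge to a special vertex. There remain $s-1+j$ unmarked edges, and each ordinary core vertex meets one of them because it is not a leaf. Hence
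\begin{equation}\label{eq:core}
v\le3s+2j .
\end{equation}

Integrate out the leaves exactly, and then take absolute values. Put $D=d^3$, so that $\lambda_e|1-xx'/d|\le D/n$ for each core edge $e$ with end weights $x,x'$. After this bound, the integral factorizes over the core vertices. We assign one factor $ne^{1/d^2}/Y$ to each vertex of the cluster.

There are $k!/(v!\prod_i\ell_i!)$ ways to choose labels for the core and for $\ell_i$ leaves at each special vertex $i$. Each leaf, with its edge to the core, contributes $d'$ times the law of a random attachment. Summing over its star, a special vertex therefore contributes
\[
\frac{ne^{1/d^2}}{Y}\,e^{d'}\ \EE\int p_1|g|\ \le\ Cn\rho\,\EE I\ \le\ Cn\rho .
\]
Here we used \eqref{eq:Y} and $p_1(x)\le\rho e^{2\eta x}$. Summing over its attachment, an ordinary core vertex contributes at most $2n$. If a specified vertex must have $\Lambda<\eta_0$ or a star that is not good, its bound gains a factor $Cd^3e^{-\gamma d}$, by Lemmas~\ref{lem:attach} and~\ref{lem:star}.

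A core consists of a spanning tree and $j$ further edges. By Cayley's formula, the total edge weight of all cores with given $v$ and $j$ is at most $v^{v-2}(D/n)^{v-1}(v^2D/n)^j/j!$. There are at most $2^v$ choices of special vertices. Put $R=100D$, and multiply by $R^{3s+2j-v}$, which is at least $1$ by \eqref{eq:core}. We have $v^{v-2}/v!\le e^v$, $4eD/R\le1/9$ and $\rho R^3=O(d^{-21})$. So the total contribution of the pair $(v,j)$ is at most
\begin{equation}\label{eq:vj}
n\,9^{-v}\,(Cd^{-21})^{s_0}\,\frac{(R^2Dv^2/n)^j}{j!},\qquad s_0=\max\Big\{1,\frac{v-2j}3\Big\}.
\end{equation}

There are three kinds of bad cluster.
\begin{itemize}
\item \emph{The core is not a tree.} Since $v\le d^{-10}n$, we have $R^2Dv^2/n\le v$ for large $n$. The last factor of \eqref{eq:vj} thus sums over $j\ge1$ to at most $R^2Dv^2e^v/n$. The total is $O(d^{-21}R^2D)=O(d^{-12})$.
\item \emph{The core is a tree with $v>d/\sqrt{\log d}$.} Here $s_0\ge v/3$, and the total is at most $Cne^{-6d\sqrt{\log d}}=n^{-\omega(1)}$.
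\item \emph{The core is a tree with a vertex that violates its condition.} Choosing this vertex multiplies \eqref{eq:vj} by at most $Cvd^3e^{-\gamma d}$. The total is $O(nd^3e^{-\gamma d})=n^{-\Omega(1)}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Fix a set $V\subset[n]$ of size $k$. A configuration in which $V$ is the vertex set of a cluster consists of that cluster and an \emph{exterior} configuration on $[n]\setminus V$. The exterior determines $(U,x_U)$, and the weight factorizes as $W_{\mathrm{ext}}W_V$.

The same exterior can be completed in another way. Make all vertices of $V$ ordinary, and give them arbitrary attachments to $U$, arbitrary weights in $[0,T]$, and no other edges. This preserves $|S|\le2\rho n$ and changes neither the other clusters nor their weights. These completions have total mass $|W_{\mathrm{ext}}|Y^k$, and distinct exteriors have distinct completions. Hence the exteriors of $V$ have total mass at most $\cZ/Y^k$.

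In a regular configuration, every cluster has at most $d^{-10}n$ vertices. By a union bound over $V$ and Lemma~\ref{lem:bad}, the regular configurations with a bad cluster have mass at most
\[
\cZ\sum_{k\le d^{-10}n}\binom nk\sup_{(U,x_U)\text{ regular}}\frac{\beta_k}{Y^k}\ \le\ \cZ\cdot O(d^{-12})\sum_{k\ge1}e^{-k/d^2}=O(d^{-10})\,\cZ .
\]
Here $Y$ depends on the exterior, so the preceding bound is used in the form $\sum_{\mathrm{ext}}\int|W_{\mathrm{ext}}|Y^k\ud x_U\le\cZ$. Together with Lemmas~\ref{lem:regular} and~\ref{lem:good}, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
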